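\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\NF}{\mathsf{NF}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\allowdisplaybreaks

\title{Rounds versus Queries in the Recovery of Two Sparse Signals\\ from Mixed Linear Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
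\maketitle

\begin{abstract}
In the query model for a mixture of two sparse linear regressions, each designed feature vector is answered by a noisy linear measurement of one of two unknown vectors, chosen at random. Mazumdar and Pal (2020) recovered both vectors with a number of queries that is polynomial in the ratio $\rho$ of the noise level to the desired precision. How many queries are needed if they must be issued in $r$ rounds? We answer this question up to an absolute constant, for every $r$, for queries with bounded entries. Let $K=k\log(en/k)$, where $k$ is the sparsity and $n$ the dimension. For $\rho\ge1$ the answer is
\[
K\rho^2+\rho^4\big(r(K^{1/r}-1)+\log n\big),
\]
and we also determine how it decreases with the distance between the two vectors. The algorithm runs in polynomial time, has an $\ell_2$-$\ell_2$ guarantee, and uses nothing about the noise except a bound on its second moment.
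\end{abstract}

\section{Introduction}

Let $\beta^1\neq\beta^2$ be unknown vectors in $\R^n$. Our only access to them is an oracle that answers a query $x\in\R^n$ with
\begin{equation}\label{eq:sample}
y=\ip{x}{\beta}+\zeta .
\end{equation}
At each call, $\beta$ is drawn uniformly from $\{\beta^1,\beta^2\}$ and $\zeta$ is drawn from a fixed noise distribution with $\E\zeta^2\le\sigma^2$. All these draws are independent, and none of them is revealed. The standard case is $\zeta\sim\mathcal N(0,\sigma^2)$.

Write $\beta_{(k)}$ for the vector that keeps the $k$ entries of $\beta$ of largest magnitude and is zero elsewhere, and put $\tail(\beta)=\|\beta-\beta_{(k)}\|_2$. Given a precision $\gamma>0$, we want two outputs that satisfy, possibly after being swapped,
\begin{equation}\label{eq:goal}
\|\hat\beta^i-\beta^i\|_2\le C\tail(\beta^i)+\gamma,\qquad i=1,2,
\end{equation}
where $C$ is an absolute constant.

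Scaling up a query is the same as scaling down the noise, so queries have to be normalized. \emph{Throughout, queries lie in the cube $[-1,1]^n$.} In particular, their Euclidean norm is at most $\sqrt n$, the typical norm of a standard Gaussian query. Following \cite{MP}, we also keep track of the noise factor and of the signal-to-noise ratio of the queries $x_1,x_2,\dots$:
\[
\NF=\frac{\gamma}{\sigma},\qquad \SNR=\max_t\frac{\E\ip{x_t}{\beta^1-\beta^2}^2}{\sigma^2}.
\]

An algorithm has \emph{$r$ rounds} if it submits at most $r$ lists of queries, where each list, including its length, depends only on the algorithm's random seed and the answers to the earlier lists. Its query complexity is the largest total number of queries it can make. When a round is an experiment or a survey that takes time to run, both resources matter. We determine the trade-off between them.

\subsection{Most Relevant Works}

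The query model was introduced by Yin et al.~\cite{Yin} and developed by Krishnamurthy et al.~\cite{KMMP}. With noise, both papers assume that the entries of the unknown vectors lie on a grid, and their bounds are superpolynomial in the ratio of $\sigma$ to the grid spacing.

Mazumdar and Pal~\cite[Theorem 1]{MP} removed this assumption, and theirs is the best published bound for the problem that we know of. They use Gaussian queries, for which $\SNR\asymp\|\beta^1-\beta^2\|_2^2/\sigma^2$. For $\gamma<\|\beta^1-\beta^2\|_2/2$ and $k\ge\log n$, their algorithm makes
\begin{equation}\label{eq:MP}
O\left(k\log n\log k\Big\lceil\frac{\log k}{\log(\sqrt{\SNR}/\NF)}\Big\rceil\Big\lceil\frac1{\NF^4\sqrt{\SNR}}+\frac1{\NF^2}\Big\rceil\right)
\end{equation}
queries. We note three features of that result.
\begin{itemize}
\item When the gap $\|\beta^1-\beta^2\|_2$ is of order $\gamma\le\sigma$, the bound is $k\log n\log^2k\,(\sigma/\gamma)^5$. No lower bound accompanies it.
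\item The algorithm uses the value of the gap. It adapts the number of repetitions of each query to earlier answers, but not the query vectors.
\item The noise is Gaussian with known variance, and the guarantee is of $\ell_2$-$\ell_1$ type, with $\|\beta-\beta_{(k)}\|_1/\sqrt k$ in place of $\tail(\beta)$.
\end{itemize}

\subsection{Our Main Result}

Let $\Delta\ge0$ be a known lower bound on the gap. The choice $\Delta=0$ is allowed. Logarithms are natural. Define
\[
K=k\log\frac{en}{k},\qquad \rho=\max\Big\{1,\frac\sigma\gamma\Big\},\qquad a=\max\Big\{1,\frac{\Delta^2}{\gamma^2}\Big\},\qquad R=\frac Ka,
\]
and, with $\Phi_r(R)=r\big((1+R)^{1/r}-1\big)$,
\begin{equation}\label{eq:Q}
Q_r=K\rho^2+\rho^4\Big(\Phi_r(R)+\min\big\{R,\ \log(1+n/a)\big\}\Big).
\end{equation}
As $r$ goes from $1$ to $\infty$, $\Phi_r(R)$ decreases from $R$ to $\log(1+R)$.

\begin{theorem}[Main Result]\label{thm:main}
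Let $2\le k\le n$, $r\ge1$, $\gamma>0$ and $\sigma,\Delta\ge0$. All implied constants below are absolute.

\emph{Upper bound.} For every $\eta\in(0,1/3]$ there is an $r$-round algorithm with $O(Q_r\log\eta^{-1})$ queries that achieves \eqref{eq:goal} with probability at least $1-\eta$, for every pair with $\|\beta^1-\beta^2\|_2\ge\Delta$ and every noise distribution with $\E\zeta^2\le\sigma^2$. Its running time is polynomial in $n$ and the number of queries.

\emph{Lower bound.} Let $\gamma\le\sigma$ and $\zeta\sim\mathcal N(0,\sigma^2)$. Suppose an $r$-round algorithm achieves \eqref{eq:goal} with probability at least $2/3$ for every pair of $k$-sparse vectors with $\|\beta^1-\beta^2\|_2\ge\Delta$. Then it makes $\Omega(Q_r)$ queries. If in addition $\SNR\le\Gamma\|\beta^1-\beta^2\|_2^2/\sigma^2$ on every such pair, with $\Gamma\ge1$, then it makes $\Omega(K\rho^2+R\rho^4/\Gamma)$ queries, whatever the value of $r$.
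\end{theorem}

Table~\ref{tab} shows the case in which nothing is known about the gap. The term $K\rho^2$ is the cost of ordinary sparse regression with random sign queries. So two rounds suffice to make the mixture no more expensive than that whenever $\rho^2\le\min\{\sqrt K,K/\log n\}$. Rounds beyond $\log(1+K)$ gain at most a constant factor.

\begin{table}[htbp]
\centering
\begin{tabular}{ll}
\toprule
 & Number of queries\\
\midrule
Bound \eqref{eq:MP} of \cite{MP}, for a gap of order $\gamma$ & $O(\rho^5\,k\log n\log^2k)$\\
One round & $\Theta(K\rho^4)$\\
Two rounds & $\Theta\big(K\rho^2+(\sqrt K+\log n)\rho^4\big)$\\
$r\le\log(1+K)$ rounds & $\Theta\big(K\rho^2+(rK^{1/r}+\log n)\rho^4\big)$\\
Any larger number of rounds & $\Theta(K\rho^2+\rho^4\log n)$\\
\bottomrule
\end{tabular}
\caption{Theorem~\ref{thm:main} for $\Delta=0$, $\gamma\le\sigma$ and constant failure probability.}\label{tab}
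\end{table}

The theorem also improves \eqref{eq:MP} at equal $\SNR$. For $r=1$ all our queries have $\E xx^{\top}\preceq I$, and $\SNR=\|\beta^1-\beta^2\|_2^2/\sigma^2$. If the gap is known up to a constant factor and exceeds $\gamma$, then
\begin{equation}\label{eq:one}
Q_1\asymp k\log\frac{en}k\,\Big(1+\frac1{\NF^2}+\frac1{\NF^2\,\SNR}\Big).
\end{equation}
The last term matters only when $\SNR\le1$, and it is then at most $\NF$ times the term $1/(\NF^4\sqrt{\SNR})$ of \eqref{eq:MP}. Matching the failure probability $O(1/\log n)$ in the proof of \cite{MP} costs a factor $\log\log n\le\log k$. By the last statement of the theorem, \eqref{eq:one} is optimal at this $\SNR$ for $\gamma\le\sigma$. Further rounds help by turning the queries towards $\beta^1-\beta^2$, which raises the $\SNR$ while the queries stay in the cube.

Since $\|\beta-\beta_{(2k)}\|_2\le\|\beta-\beta_{(k)}\|_1/\sqrt k$, running our algorithm with sparsity $\min\{2k,n\}$ gives the $\ell_2$-$\ell_1$ guarantee as well.

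\begin{remark}[A gap known to be small]
Case 2 of \cite[Theorem 1]{MP} assumes that the gap is $O(\gamma)$, so that one vector can approximate both. Under that promise one can set $\hat\delta=0$ in Algorithm~\ref{algo:main}, and one round with $O(K\rho^2\log\eta^{-1})$ queries is enough. Theorem~\ref{thm:main} assumes no upper bound on the gap.
\end{remark}

\subsection{Other Relevant Works}

For dense vectors and random Gaussian features, Chen, Yi and Caramanis~\cite{CYC} found minimax rates whose dependence on the noise has the form seen in \eqref{eq:one}. For sparse vectors and Gaussian features there is evidence that efficient algorithms need about $k^2$ samples in the symmetric case~\cite{FLWY,AV}, a barrier that designed queries avoid. Support recovery in the query model is studied in \cite{GMP}. Li and Mazumdar~\cite{LM} give non-adaptive, two-stage and multi-stage schemes for support recovery in mixtures of linear classifiers.

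Adaptivity is known to help with noisy quadratic responses, from the work on bandit phase retrieval by Lattimore and Hao~\cite{LH} and Huang et al.~\cite{Huang}. The latter use a noisy power method, and our amplification step is a version of that idea for the cube and for mixture responses.

Our lower bound follows a plan of Price and Woodruff~\cite{PW}, who bounded the growth of information per round to show that $r$-round sparse recovery needs $\Omega(r\log^{1/r}n)$ measurements. Related recursions between information and correlation appear in \cite{SER,RHJR}, and bounding the information in adaptive measurements one coordinate at a time appears in \cite{ACD}. We also use three standard devices: $\ell_1$ regression against outliers (see \cite{KP}), soft thresholding~\cite{DJ}, and medians in metric spaces (see \cite{HS}). We prove the versions we need.

\subsection{Technical Contributions}

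If the gap exceeds the noise level, one round is optimal. There we keep the outline of \cite{KMMP,MP}: denoise repeated queries, align the results, and solve a convex program. We align by sorting the answers to nearby queries, as the noiseless algorithm of \cite{KMMP} does. Our decoder tolerates a constant fraction of wrong values, so no union bound over the queries is needed.

The main case is a gap below the noise level. The difficulty is then to estimate $\delta=\beta^1-\beta^2$. We query random perturbations of a vector $u$, called the \emph{anchor}. While $|\ip u\delta|\le\sigma$, the information in each answer is proportional to $\ip u\delta^2$. A round of $\Lambda\rho^4$ queries may be far too short to identify any coordinate of $\delta$. It still yields a new anchor for which $\ip u\delta^2$ is larger by a factor of order $\Lambda$. Balancing the rounds gives $\Phi_r(R)$.

Two obstacles stand between this idea and a tight bound. First, inside the cube the growth stops early if $\delta$ has few significant coordinates. We show that a single effective sparsity $s$ controls both where the growth stops and how many coordinates have to be estimated. The last round adapts to $s$ without knowing it. Second, a round can fail with constant probability, and a union bound over rounds would cost a factor $\log r$. We track a negative moment of the anchor's strength instead. It obeys a linear recursion, so later rounds repair earlier failures.

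The lower bound mirrors the algorithm. The information gained from a query $x$ is bounded in terms of $\E\ip x\delta^2$, and $\E\ip x\delta^2$ is bounded in terms of the information gained in earlier rounds.

Section~\ref{sec:ov} gives an overview. Sections~\ref{sec:means}--\ref{sec:diff} describe the subroutines, and Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of Theorem~\ref{thm:main}. Lemmas not proved in the main text are proved in the appendices.

\section{Main Results}

\subsection{Overview of Our Algorithm}\label{sec:ov}

As $\sigma$ is only an upper bound on the noise, we may replace it by $\max\{\sigma,\gamma\}$. So assume $\sigma\ge\gamma$ and $\rho=\sigma/\gamma$. Put
\[
\mu=\frac{\beta^1+\beta^2}2,\qquad \delta=\beta^1-\beta^2,\qquad D=\|\delta\|_2,\qquad \omega_0=\frac1{100\sigma}.
\]
The algorithm has the following parts.
\begin{itemize}
\item (Alignment) In the first round we estimate both vectors. The precision is $O(\gamma)$ if $D\ge\sigma$, and $O(\sigma)$ otherwise.
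\item (Test and midpoint) Also in the first round, we test whether $D$ is large and estimate $\mu$.
\item (Amplification) Each round but the last improves the anchor.
\item (Difference) The last round uses the anchor to estimate $\delta$ up to sign.
\end{itemize}

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|z\|_{[k]}=\|z_{(k)}\|_2$, which is a norm. The letter $g$ always denotes a uniform vector in $\{-1,1\}^n$, and $v$ a uniform vector in $[-1,1]^n$, drawn afresh at each use.

For fixed $z\ne0$ we have $\E\ip gz^2=\|z\|_2^2$ and $\E\ip gz^4\le3\|z\|_2^4$. The H\"older and Paley--Zygmund inequalities therefore give
\begin{equation}\label{eq:khin}
\E|\ip gz|\ge\|z\|_2/\sqrt3,\qquad \Pr\big(|\ip gz|\ge\|z\|_2/2\big)\ge3/16 .
\end{equation}
Every hyperplane section of the unit cube has volume at most $\sqrt2$ (Ball~\cite{Ball}). Hence
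\begin{equation}\label{eq:ball}
\ip vz\text{ has a density bounded by }1/\|z\|_2 .
\end{equation}

Call a random variable $X$ \emph{$\tau$-subgaussian} if $\Pr(|X|>t\tau)\le2e^{-t^2/2}$ for all $t\ge0$. We use two standard facts about $\|\cdot\|_{[k]}$.

\begin{lemma}\label{lem:topk}
(a) If every coordinate of a random vector $X\in\R^n$ is $\tau$-subgaussian, then
\[
\E\sum_i(|X_i|-t\tau)_+^2\le4n\tau^2e^{-t^2/2}\quad(t\ge0),\qquad \E\|X\|_{[k]}^2\le7K\tau^2 .
\]
(b) For all $z,\beta\in\R^n$, $\ \|z_{(k)}-\beta\|_2\le\tail(\beta)+3\|z-\beta\|_{[k]}$.
\end{lemma}

\subsection{Recovering Two Means under Unknown Noise}\label{sec:means}

For a query $x$, let $\nu_-(x)\le\nu_+(x)$ be the numbers $\ip x{\beta^1},\ip x{\beta^2}$ in increasing order. Algorithm~\ref{algo:means} locates them roughly by sample quartiles, which are also used in \cite{DTZ,MP}. It then refines the estimate with the empirical characteristic function at one frequency. The zero query supplies pure noise for calibration.

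\begin{algorithm}[htbp]
\caption{\textsc{Two means}$(x,T)$ Estimate $\nu_-(x)$ and $\nu_+(x)$}\label{algo:means}
\begin{algorithmic}[1]
\STATE Obtain answers $y_1,\dots,y_{2T}$ to the query $x$ and answers $y^0_1,\dots,y^0_T$ to the query $0$.
\STATE Let $\tilde m-\tilde d$ and $\tilde m+\tilde d$ be the first and third quartiles of $y_{T+1},\dots,y_{2T}$.
\STATE If $\omega_0\tilde d\le\pi/4$, set $j=0$ and $\omega=\omega_0$. Otherwise set $j=\lfloor\omega_0\tilde d/\pi-1/4\rfloor$ and $\omega=(j+1/4)\pi/\tilde d$.
\STATE Set $Z=(-1)^je^{-\ii\omega\tilde m}\sum_{t\le T}e^{\ii\omega y_t}\big/\sum_{t\le T}e^{\ii\omega y^0_t}$, or $Z=1$ if either sum vanishes.
\STATE Set $\hat m=\tilde m+\operatorname{Arg}(Z)/\omega$ and $\hat d=\big(j\pi+\arccos\min\{1,|Z|\}\big)/\omega$.
\STATE Return $\hat\nu_\pm(x)=\hat m\pm\hat d$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:means}
There is an absolute constant $T_0\ge1$ such that, for $T\ge T_0$, with probability at least $0.999$ both outputs of Algorithm~\ref{algo:means} satisfy
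\[
|\hat\nu_\pm(x)-\nu_\pm(x)|\le C\sigma\min\Big\{1,\ \frac1{\sqrt T}\Big(1+\frac{\sigma}{|\ip x\delta|}\Big)\Big\}.
\]
\end{lemma}

\subsection{Alignment}\label{sec:align}

A small perturbation of a random query rarely changes which of the two unknown vectors gives the larger answer. So the upper means of such perturbations mostly belong to one vector, and the lower means to the other. The next lemma deals with the exceptions.

\begin{lemma}\label{lem:robust}
Let $(g_j,w_j)$, $j\le m$, be i.i.d.\ pairs with $g_j$ uniform in $\{-1,1\}^n$. Suppose that $\Pr(|w_j-\ip{g_j}\beta|>\epsilon)\le1/200$ for a fixed $\beta\in\R^n$. If $m\ge CK$, then with probability at least $0.99$ every minimizer $\hat z$ of
\begin{equation}\label{eq:lp}
\frac1m\sum_{j=1}^m|w_j-\ip{g_j}z|+\frac{\|z\|_1}{10\sqrt k}
\end{equation}
satisfies $\|\hat z-\beta\|_2\le C(\tail(\beta)+\epsilon)$.
\end{lemma}

\begin{algorithm}[htbp]
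\caption{\textsc{Align} Estimate both vectors in one round}\label{algo:align}
\begin{algorithmic}[1]
\STATE Set $m=\lceil CK\rceil$, $T=\lceil T_0\rho^2\rceil$ and $\epsilon_0=10^{-4}$. Draw $v$ and $g_1,\dots,g_m$.
\FOR{$j=1,\dots,m$}
\STATE Run \textsc{Two means} with parameter $T$ on $x_j=(v+\epsilon_0g_j)/2$ and on $x_j'=(v-\epsilon_0g_j)/2$.
\STATE Set $w_j^{\pm}=\big(\hat\nu_\pm(x_j)-\hat\nu_\pm(x_j')\big)/\epsilon_0$.
\ENDFOR
\STATE Return minimizers $\bar\beta^1,\bar\beta^2$ of \eqref{eq:lp} for $w=w^+$ and $w=w^-$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:align}
Algorithm~\ref{algo:align} makes $O(K\rho^2)$ non-adaptive queries. Let $\epsilon=\gamma$ if $D\ge\sigma$ and $\epsilon=\sigma$ otherwise. With probability at least $0.97$, possibly after a swap, $\|\bar\beta^i-\beta^i\|_2\le C(\tail(\beta^i)+\epsilon)$ for $i=1,2$.
\end{lemma}

\begin{proof}
By \eqref{eq:ball}, $|\ip v\delta|\ge D/200$ with probability at least $0.99$. Condition on such a $v$, and name the vectors so that $\ip v\delta>0$. The triples $(g_j,w_j^+,w_j^-)$ are then i.i.d.

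With probability at least $1-1/625$ we have $|\ip{g_j}\delta|\le25D$. In that case $\ip{x_j}\delta$ and $\ip{x_j'}\delta$ are both at least $D/800$, so both upper means belong to $\beta^1$ and both lower means to $\beta^2$. Since $x_j-x_j'=\epsilon_0g_j$, Lemma~\ref{lem:means} gives
\[
|w_j^+-\ip{g_j}{\beta^1}|\le C\epsilon,\qquad |w_j^--\ip{g_j}{\beta^2}|\le C\epsilon,
\]
except with total probability at most $1/625+0.002<1/200$. Now apply Lemma~\ref{lem:robust} twice.
\end{proof}

\subsection{Testing the Gap and Estimating the Midpoint}

\begin{lemma}\label{lem:test}
There is a test with $O(1)$ non-adaptive uniform sign queries that answers \textsc{large} or \textsc{small}. With probability at least $0.99$, it answers \textsc{large} only if $D\ge\sigma$, and \textsc{small} only if $D\le40\sigma$.
\end{lemma}

To estimate $\mu$, we query independent $g_1,\dots,g_L$ with $L=\lceil K\rho^2\rceil$ and receive $y_1,\dots,y_L$. Given a rough estimate $\bar\mu$ that is independent of these data, set
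\begin{equation}\label{eq:mid}
\hat\mu=\bar\mu+\frac1L\sum_{j=1}^L\big(y_j-\ip{g_j}{\bar\mu}\big)g_j .
\end{equation}
The queries do not depend on $\bar\mu$, so they can be made in the first round.

\begin{lemma}\label{lem:mid}
If $D\le40\sigma$, then $\|\hat\mu-\mu\|_{[k]}\le C(\|\bar\mu-\mu\|_2+\sigma)/\rho$ with probability at least $0.99$.
\end{lemma}

\subsection{Amplifying the Anchor}\label{sec:amp}

In this subsection and the next we assume $D\le40\sigma$.

\subsubsection{Sign samples}

Fix a frequency $\omega\in[\omega_0,2\omega_0]$, so that $\omega D\le0.8$. Let $y,y'$ be two answers to the same query $x$. Then $y-y'$ equals $\zeta-\zeta'$ plus an independent term, which is $0$ with probability $1/2$ and $\pm\ip x\delta$ otherwise. As $\zeta-\zeta'$ is symmetric,
\begin{equation}\label{eq:cos}
\E\cos\big(2\omega(y-y')\big)=\kappa\big(1+\cos(2\omega\ip x\delta)\big),\qquad \kappa=\tfrac12\E\cos\big(2\omega(\zeta-\zeta')\big).
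\end{equation}
Let $\Pi=\prod_i\cos(\omega\delta_i)$. From $\cos t\ge1-t^2/2$ we get $0.499\le\kappa\le1/2$ and $\Pi\ge1-\omega^2D^2/2\ge0.68$.

A \emph{sign sample} for the anchor $u\in[-1,1]^n$ is produced as follows. Draw $g$ and query $(u-g)/2$ twice, receiving $y,y'$. Draw $W\in\{-1,1\}$ with conditional mean $\cos(2\omega(y-y'))$, and output $h=Wg$. Define
\begin{equation}\label{eq:B}
b=\kappa\Pi\,|\sin(\omega\ip u\delta)|,\qquad B=\sigma b\ \ge\ \frac\sigma3|\sin(\omega\ip u\delta)| .
\end{equation}
We call $B$ the \emph{strength} of $(u,\omega)$.

\begin{lemma}\label{lem:sign}
We have $\E hh^\top=I$ and $\E h_i=\pm b\tan(\omega\delta_i)$, with the same sign for all $i$.
\end{lemma}

\begin{proof}
The first identity holds because $hh^\top=gg^\top$. By \eqref{eq:cos}, $\E[W\mid g]=\kappa(1+\cos(\omega\ip u\delta-\omega\ip g\delta))$. The part of this expression that is odd in $g$ is $\kappa\sin(\omega\ip u\delta)\sin(\omega\ip g\delta)$. Finally,
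\[
\E\big[g_i\sin(\omega\ip g\delta)\big]=\sin(\omega\delta_i)\prod_{l\ne i}\cos(\omega\delta_l)=\Pi\tan(\omega\delta_i).\qedhere
\]
\end{proof}

\subsubsection{One round}

Let $\clip(t)=\max\{-1,\min\{1,t\}\}$, applied to vectors coordinatewise.

\begin{algorithm}[htbp]
\caption{\textsc{Amplify}$(u,\omega,N)$ Compute the next anchor}\label{algo:amp}
\begin{algorithmic}[1]
\STATE Obtain independent sign samples $h^1,\dots,h^N$ for $(u,\omega)$.
\STATE Set $z=\clip\big((h^1+\dots+h^N)/(4\sqrt N)\big)$.
\STATE Draw $v$ and return $(z+v)/2$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:step}
If $(u,\omega)$ has strength $B$, then the vector $z$ of Algorithm~\ref{algo:amp} satisfies
\[
|\E\ip z\delta|\ge c\sum_i\min\Big\{|\delta_i|,\ \frac{\sqrt N B}{\sigma^2}\,\delta_i^2\Big\},\qquad \var\ip z\delta\le D^2 .
\]
\end{lemma}

The fresh vector $v$ and a random frequency keep the next strength away from zero, in the following sense.

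\begin{lemma}\label{lem:neg}
Let $z$ be a random vector in $[-1,1]^n$ with $\E\ip z\delta=M$ and $\var\ip z\delta\le D^2$. Let $\omega$ be uniform in $[\omega_0,2\omega_0]$, with $z,v,\omega$ independent. Then the strength $B$ of $((z+v)/2,\omega)$ satisfies
\[
\E B^{-1/2}\le C\big(\sigma^{-1/2}+\max\{|M|,D\}^{-1/2}\big).
\]
\end{lemma}

\subsubsection{Many rounds}

Let $S$ index the $k$ entries of $\delta$ of largest magnitude, and define
\[
G(t)^2=\sum_{i\in S}\min\{\delta_i^2,t^2\}.
\]
The function $G$ is continuous and nondecreasing, and $G(t)\le t\sqrt k$. Let $t_*$ be the largest $t\in[0,\gamma]$ with $G(t)\le\gamma$. The \emph{effective sparsity} of $\delta$ is
\[
s=\gamma^2/t_*^2\in[1,k],\qquad\text{and we put}\quad K_s=s\log(en/s)\le K .
\]
The algorithm does not know $s$. If $s>1$, then $G(t_*)=\gamma$, and so for every $\tau>0$
\begin{equation}\label{eq:eff}
\sum_i\min\Big\{|\delta_i|,\frac{\delta_i^2}\tau\Big\}\ \ge\ \frac{G(t_*)^2}{\max\{t_*,\tau\}}\ =\ \min\Big\{\gamma\sqrt s,\ \frac{\gamma^2}\tau\Big\}.
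\end{equation}
Indeed, the function $t\mapsto\min\{t,t^2/\tau\}=t^2/\max\{t,\tau\}$ is increasing, so we may replace each $|\delta_i|$ by $\min\{|\delta_i|,t_*\}$.

Let $\omega_1,\omega_2,\dots$ be independent and uniform in $[\omega_0,2\omega_0]$. Set $u_1=v/2$ and $u_{t+1}=\textsc{Amplify}(u_t,\omega_t,N_0)$, and let $B_t$ be the strength of $(u_t,\omega_t)$.

\begin{lemma}\label{lem:growth}
There are absolute constants $c_0,C_0>0$ such that the following holds. Let $\gamma<D\le40\sigma$, $\Lambda\ge1$ and $N_0\ge C_0\Lambda\rho^4$. For each $q\ge1$, with probability at least $0.98$,
\[
B_q\ge c_0D\qquad\text{and}\qquad \frac1{B_q^2}\le C\Big(\frac{\Lambda^{1-q}}{D^2}+\frac1{\sigma^2}+\frac1{s\gamma^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $X_t=\E B_t^{-1/2}$. Apply Lemma~\ref{lem:neg} with $z=0$ for $t=1$, and apply Lemmas~\ref{lem:step} and~\ref{lem:neg} conditionally on $(u_{t-1},\omega_{t-1})$ for $t>1$. As $D\le40\sigma$, this gives $X_t\le CD^{-1/2}$ for all $t$. By Markov's inequality, $B_q\ge c_0D$ with probability at least $0.99$. If $s=1$, the second bound follows because $D>\gamma$.

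Suppose $s>1$. Given $(u_t,\omega_t)$, Lemma~\ref{lem:step} and \eqref{eq:eff} with $\tau=\sigma^2/(\sqrt{N_0}B_t)$ show that the conditional mean $M$ of $\ip z\delta$ satisfies
\[
|M|\ge c\min\big\{\gamma\sqrt s,\ \sqrt{C_0\Lambda}\,B_t\big\}.
\]
Lemma~\ref{lem:neg} now gives
\[
X_{t+1}\le C'\Big(\sigma^{-1/2}+(s\gamma^2)^{-1/4}+(C_0\Lambda)^{-1/4}X_t\Big),
\]
where $C'$ does not depend on $C_0$. Take $C_0=(2C')^4$. The coefficient of $X_t$ is then $\Lambda^{-1/4}/2\le1/2$, and iterating yields
\[
X_q\le C\big(\Lambda^{(1-q)/4}D^{-1/2}+\sigma^{-1/2}+(s\gamma^2)^{-1/4}\big).
\]
With probability at least $0.99$ we have $B_q^{-1/2}\le100X_q$. Taking fourth powers finishes the proof.
\end{proof}

\subsection{Estimating the Difference}\label{sec:diff}

By Lemma~\ref{lem:sign}, the mean of a sign sample determines $\pm\delta$ once $b$ is known. Algorithm~\ref{algo:diff} uses an upper confidence bound for $b$, so a poor calibration can only shrink the estimate. Its threshold is computed from the data, and this is how it adapts to $s$. We write $\soft_\vartheta(t)=\operatorname{sign}(t)(|t|-\vartheta)_+$.

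\begin{algorithm}[htbp]
\caption{\textsc{Difference}$(u,\omega,N)$ Estimate $\pm\delta$ in one round with $8N$ queries}\label{algo:diff}
\begin{algorithmic}[1]
\STATE Let $\bar h$ be the average of $N$ sign samples for $(u,\omega)$.
\STATE Let $F_0,F_1,F_2$ be averages of $\cos(2\omega(y-y'))$ over $N$ further pairs of answers each. The pairs are taken at the query $0$, at $u$, and at $g/2$ (a new $g$ for each pair), respectively.
\STATE Set $\Psi=(F_0-F_1)(F_2-F_0/2)^2/\max\{F_0,1/2\}$ and $\hat b=\big(\max\{\Psi,0\}+C_1/\sqrt N\big)^{1/2}$.
\STATE Set $\hat\tau=1/(\omega\hat b\sqrt N)$ and $\vartheta=\hat\tau\sqrt{2\log(1+n\hat\tau^2/\gamma^2)}$.
\STATE Return $\hat\delta$, where $\hat\delta_i=\omega^{-1}\arctan\big(\omega\soft_\vartheta(\bar h_i/(\omega\hat b))\big)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:diff}
Let $D\le40\sigma$, let $(u,\omega)$ have strength $B$, and let $C_1$ be a large absolute constant. Suppose that either $D\le\gamma$, or
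\begin{equation}\label{eq:need}
B\ge c_0D\qquad\text{and}\qquad N\ge2\cdot10^4\,\frac{K_s\sigma^4}{\gamma^2B^2}.
\end{equation}
Then $\min_\pm\|\hat\delta\pm\delta\|_{[k]}\le C\gamma$ with probability at least $0.98$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main} (Upper Bound)}\label{sec:upper}

Algorithm~\ref{algo:main} puts the parts together. In it, $C_2$ is a large absolute constant. All queries lie in $[-1,1]^n$, and there are $q\le r$ rounds. The computation consists of two linear programs, sorting, and coordinatewise operations on real numbers.

\begin{algorithm}[htbp]
\caption{\textsc{Recover}$(k,\sigma,\gamma,\Delta,r)$ Estimate $\beta^1$ and $\beta^2$ in at most $r$ rounds}\label{algo:main}
\begin{algorithmic}[1]
\STATE Set $q=\min\{r,\lceil\log(1+R)\rceil\}$, $\Lambda=(1+R)^{1/q}$, $N_0=\lceil C_0\Lambda\rho^4\rceil$ and
\[
N=\Big\lceil C_2\Big(K\rho^2+\rho^4\Lambda^{1-q}R+\rho^4\min\{R,\log(1+n/a)\}\Big)\Big\rceil .
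\]
\STATE In round $1$, run \textsc{Align} and the test of Lemma~\ref{lem:test}. Compute $\hat\mu$ from \eqref{eq:mid} with $\bar\mu=(\bar\beta^1+\bar\beta^2)/2$.
\STATE Draw $u_1=v/2$ and independent $\omega_1,\dots,\omega_q$ uniform in $[\omega_0,2\omega_0]$.
\FOR{$t=1,\dots,q-1$}
\STATE In round $t$, compute $u_{t+1}=\textsc{Amplify}(u_t,\omega_t,N_0)$.
\ENDFOR
\STATE In round $q$, compute $\hat\delta=\textsc{Difference}(u_q,\omega_q,N)$.
\STATE If the test answered \textsc{large}, return $\bar\beta^1,\bar\beta^2$. Otherwise return $(\hat\mu+\hat\delta/2)_{(k)}$ and $(\hat\mu-\hat\delta/2)_{(k)}$.
\end{algorithmic}
\end{algorithm}

\begin{claim}
Algorithm~\ref{algo:main} makes $O(Q_r)$ queries.
\end{claim}

\begin{proof}
The number of queries is $O(K\rho^2)+2(q-1)N_0+8N$. So it suffices to show that
\[
(q-1)\Lambda+\Lambda^{1-q}R\le C\Phi_r(R).
\]
If $q=1$, the left side is $R$. Then either $r=1$ and $R=\Phi_r(R)$, or $\log(1+R)\le1$ and $R\le2\log(1+R)\le2\Phi_r(R)$.

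If $q\ge2$, the left side is at most $q\Lambda$. Also $q\le2\log(1+R)$, so $\Lambda\ge\sqrt e$. When $q=r$, this gives $q\Lambda\le3r(\Lambda-1)=3\Phi_r(R)$. When $q<r$, we have $\Lambda\le e$ and $q\Lambda\le2e\log(1+R)\le2e\Phi_r(R)$.
\end{proof}

\begin{claim}\label{cl:delta}
If $D\le40\sigma$, then $\min_\pm\|\hat\delta\pm\delta\|_{[k]}\le C\gamma$ with probability at least $0.96$.
\end{claim}

\begin{proof}
For $D\le\gamma$ this is Lemma~\ref{lem:diff}. Let $D>\gamma$, so that $D^2\ge a\gamma^2$. On the event of Lemma~\ref{lem:growth}, use its first bound if $a\ge s$ and its second bound if $a<s$. In both cases
\[
\frac{K_s\sigma^4}{\gamma^2B_q^2}\le C\Big(\rho^4\Lambda^{1-q}R+K\rho^2+\rho^4\frac{K_s}{\max\{a,s\}}\Big).
\]
The last fraction is at most $R$. It is also at most $3\log(1+n/a)$, as we now check. If $a\le n$, it is at most $\log(en/a)\le3\log(1+n/a)$, because on $[1,n]$ the function $t\log(en/t)$ increases and $\log(en/t)$ decreases. If $a>n$, it is at most $n/a\le2\log(1+n/a)$.

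Hence \eqref{eq:need} holds when $C_2$ is large, and Lemma~\ref{lem:diff} applies conditionally on $(u_q,\omega_q)$.
\end{proof}

\begin{claim}\label{cl:const}
With probability at least $0.9$, possibly after a swap, the outputs of Algorithm~\ref{algo:main} are within $C(\tail(\beta^i)+\gamma)$ of $\beta^i$ for $i=1,2$.
\end{claim}

\begin{proof}
Assume the events of Lemmas~\ref{lem:align} and~\ref{lem:test}. If $D\le40\sigma$, assume also those of Lemma~\ref{lem:mid} and Claim~\ref{cl:delta}. Together they fail with probability at most $0.09$.

If the test answers \textsc{large}, then $D\ge\sigma$ and Lemma~\ref{lem:align} gives the claim. Otherwise $D\le40\sigma$. The function $\tail$ is the distance to the set of $k$-sparse vectors, so $|\tail(\beta^1)-\tail(\beta^2)|\le40\sigma$. By Lemma~\ref{lem:align}, $\|\bar\mu-\mu\|_2\le C(\tail(\beta^i)+\sigma)$ for both values of $i$. Lemma~\ref{lem:mid} then gives $\|\hat\mu-\mu\|_{[k]}\le C(\tail(\beta^i)+\gamma)$. The unknown vectors are $\mu\pm\delta/2$, so Claim~\ref{cl:delta} and Lemma~\ref{lem:topk}(b) finish the proof.
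\end{proof}

To reduce the failure probability we need a median of unordered pairs that keeps the two error bounds separate.

\begin{lemma}\label{lem:boost}
Suppose we are given a list of unordered pairs of vectors. Suppose at least $85\%$ of the pairs have one member within $\epsilon_1$ of $\beta^1$ and the other within $\epsilon_2$ of $\beta^2$. In polynomial time, and without knowing $\epsilon_1$ or $\epsilon_2$, one can find a pair with errors at most $27\epsilon_1$ and $27\epsilon_2$.
\end{lemma}

Run $O(\log\eta^{-1})$ independent copies of Algorithm~\ref{algo:main} in parallel. By Hoeffding's inequality, with probability at least $1-\eta$ at least $85\%$ of them meet the bound of Claim~\ref{cl:const}. Lemma~\ref{lem:boost} then gives errors $C(\tail(\beta^i)+\gamma)$ for some $C\ge1$. Finally, run this procedure with $\gamma/C$ in place of $\gamma$. That multiplies $\rho$ by at most $C$ and does not decrease $a$, so it multiplies $Q_r$ by at most $C^4$. This proves the upper bound. \qed

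\subsection{Proof of Theorem \ref{thm:main} (Lower Bound)}\label{sec:lower}

Now the noise is Gaussian, $\rho=\sigma/\gamma\ge1$, and $N$ denotes the query complexity of the algorithm. In this subsection $s$ is an integer with $1\le s\le k-1$, and again $K_s=s\log(en/s)$. Note that $K_{k-1}\ge K/2$.

Choose $s$ disjoint blocks in $\{2,\dots,n\}$, each of size $\lfloor(n-1)/s\rfloor$. Let $\alpha=8\gamma/\sqrt s$. Independently for each block $\ell$, let $\theta_\ell$ be uniform among the $M=2\lfloor(n-1)/s\rfloor$ vectors $\pm\alpha e_i$ with $i$ in that block. Set
\[
\theta=2\gamma\sqrt a\,e_1+\sum_{\ell=1}^s\theta_\ell,\qquad \beta^1=\theta,\qquad\beta^2=-\theta .
\]
These vectors are $k$-sparse, and $\Delta^2\le\|\beta^1-\beta^2\|_2^2\le Ca\gamma^2$. The \emph{transcript} $\cT$ of an algorithm consists of its random seed and all its queries and answers. Expectations below include the randomness of $\theta$.

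\begin{claim}\label{cl:fano}
An algorithm that succeeds with probability at least $2/3$ has $I(\theta;\cT)\ge cK_s$.
\end{claim}

\begin{proof}
Let $\hat\theta$ be the output with the larger first coordinate. Success implies $\|\hat\theta-\theta\|_2\le\gamma$. Two values of $\theta$ within $\gamma$ of the same point differ in at most $s/32$ blocks, since each differing block adds at least $2\alpha^2$ to their squared distance. Let $\kl$ be the binary relative entropy. By the Chernoff bound, for every fixed $w$,
\[
\Pr(\|\theta-w\|_2\le\gamma)\le\Pr\big(\mathrm{Bin}(s,1/M)\ge31s/32\big)\le e^{-s\kl(31/32\,\|\,1/M)}\le M^{-3s/4}=:p_0 .
\]
The last step uses $\kl(31/32\,\|\,1/M)\ge\frac{31}{32}\log M-0.14$ and $M\ge2$. As $p_0\le0.6$, data processing gives $I(\theta;\cT)\ge\kl(2/3\,\|\,p_0)\ge c\log(1/p_0)$. Finally, $M\ge\max\{2,n/(2s)\}$ implies $s\log M\ge cK_s$.
\end{proof}

\begin{lemma}\label{lem:kl}
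Let $P_\xi=\frac12\mathcal N(\xi,1)+\frac12\mathcal N(-\xi,1)$. For all real $\xi,\xi'$,
\[
\KL(P_\xi\|P_{\xi'})\le\tfrac12(\xi-\xi')^2\min\big\{1,\ 10\max\{\xi^2,\xi'^2\}\big\}.
\]
\end{lemma}

For any algorithm $\cA$, successful or not, define
\[
J(\cA)=\frac{C_3\gamma^2}{\sigma^4}\,\E\sum_t\big(\ip{x_t}\theta^2+\gamma^2\big),
\]
where the sum runs over the queries that $\cA$ makes and $C_3$ is a large absolute constant.

\begin{claim}\label{cl:info}
Every algorithm $\cA$ with at most $N$ queries has $I(\theta;\cT)\le\min\{32N/\rho^2,\ J(\cA)\}$.
\end{claim}

\begin{proof}
Let $\mathbb P_w$ be the law of $\cT$ when the unknown vectors are $\pm w$. Let $\theta_{-\ell}$ be the collection of all blocks except $\theta_\ell$. Then
\[
I(\theta;\cT)=\sum_\ell I(\theta_\ell;\cT\mid\theta_1,\dots,\theta_{\ell-1})\le\sum_\ell I(\theta_\ell;\cT\mid\theta_{-\ell})\le\sum_\ell\E\KL(\mathbb P_\theta\|\mathbb P_{\theta-\theta_\ell}).
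\]
The first inequality uses the independence of the blocks. The second holds because $\mathbb P_{\theta-\theta_\ell}$ depends only on $\theta_{-\ell}$, and mutual information is at most the average divergence to any fixed law.

By the chain rule, $\KL(\mathbb P_\theta\|\mathbb P_{\theta-\theta_\ell})$ is the $\mathbb P_\theta$-expectation of the sum of the divergences of the individual answers. Since $x_t\in[-1,1]^n$, we have $|\ip{x_t}{\theta_\ell}|\le\alpha$. By Lemma~\ref{lem:kl}, the $t$-th answer contributes at most
\[
\frac{\alpha^2}{2\sigma^2}\min\Big\{1,\ \frac{20(\ip{x_t}\theta^2+\alpha^2)}{\sigma^2}\Big\}.
\]
Sum over $t$ and $\ell$, and use $\alpha^2\le s\alpha^2=64\gamma^2$.
\end{proof}

\begin{claim}\label{cl:corr}
If $x\in[-1,1]^n$ is a function of a transcript $\cT'$, then $\E\ip x\theta^2+\gamma^2\le C\gamma^2\big(a+I(\theta;\cT')\big)$.
\end{claim}

\begin{proof}
Let $Y=\sum_\ell\ip x{\theta_\ell}$. For a fixed $x$, this is a sum of $s$ independent symmetric variables bounded by $\alpha$. So $\E e^{tY}\le e^{32\gamma^2t^2}$ for all real $t$. Averaging over $t\sim\mathcal N(0,1/(128\gamma^2))$ gives $\E\exp(Y^2/(256\gamma^2))\le\sqrt2$.

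Now use the inequality $\E_Pf\le\KL(P\|P')+\log\E_{P'}e^f$, with $P$ the joint law of $(\theta,\cT')$ and $P'$ the product of its marginals. It yields $\E Y^2\le256\gamma^2(I(\theta;\cT')+\log\sqrt2)$. The claim follows from $|\ip x\theta|\le2\gamma\sqrt a+|Y|$ and $a\ge1$.
\end{proof}

\begin{claim}\label{cl:rounds}
There is an absolute constant $C_4$ such that, with $\lambda=C_4N/\rho^4$, every $r$-round algorithm $\cA$ with at most $N$ queries satisfies
\[
J(\cA)\le a\min\big\{e^\lambda-1,\ \ 8^r(1+2\lambda/r)^r\big\}.
\]
\end{claim}

\begin{proof}
First consider an algorithm whose $j$-th round has at most $N_j$ queries, for fixed numbers $N_j$. Let $J_j$ be the value of $J$ for its first $j$ rounds, with $J_0=0$. By Claim~\ref{cl:info}, the transcript of the first $j-1$ rounds carries information at most $J_{j-1}$ about $\theta$. Apply Claim~\ref{cl:corr} to each of the $\lfloor N_j\rfloor$ positions of round $j$, taking $x=0$ for an unused position. This gives $J_j-J_{j-1}\le C_4N_j\rho^{-4}(a+J_{j-1})$, and therefore
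\begin{equation}\label{eq:prod}
a+J\le a\prod_j\big(1+C_4N_j/\rho^4\big).
\end{equation}
We can view $\cA$ as having $N$ rounds of at most one query each. Then \eqref{eq:prod} gives the first bound.

For the second bound we must allow for round lengths that depend on the answers. Let $m=(m_1,\dots,m_r)$ range over the tuples of nonnegative integers with sum at most $2r$. There are $\binom{3r}{r}\le8^r$ of them. Let $\cA_m$ imitate $\cA$, but stop just before the first round $j$ whose length would exceed $m_jN/r$. A run of $\cA$ with round lengths $n_1,\dots,n_r$ is reproduced in full by $\cA_m$ for $m_j=\lceil rn_j/N\rceil$, and this tuple has sum at most $2r$. The summands in $J$ are nonnegative, so $J(\cA)\le\sum_mJ(\cA_m)$. By \eqref{eq:prod} and the inequality of arithmetic and geometric means,
\[
J(\cA_m)\le a\prod_{j=1}^r(1+\lambda m_j/r)\le a(1+2\lambda/r)^r.\qedhere
\]
\end{proof}

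Let $\cA$ be an algorithm as in the theorem. We show that $N$ is at least a constant times each of the three terms of \eqref{eq:Q}.

\paragraph{The term $K\rho^2$.} Take $s=k-1$. Claims~\ref{cl:fano} and~\ref{cl:info} give $N\ge cK\rho^2$.

\paragraph{The term $\rho^4\Phi_r(R)$.} Take $s=k-1$ again. By Claims~\ref{cl:fano}, \ref{cl:info} and~\ref{cl:rounds}, there is an absolute constant $c_1\in(0,1]$ with
\[
c_1R\le e^\lambda-1\qquad\text{and}\qquad (c_1R)^{1/r}\le8(1+2\lambda/r).
\]
Put $\Lambda=(1+R)^{1/r}$, so that $\Phi_r(R)=r(\Lambda-1)$. If $\Lambda\le32/c_1$, the first inequality and the concavity of the logarithm give
\[
\lambda\ge c_1\log(1+R)=c_1r\log\Lambda\ge c_1r(\Lambda-1)/\Lambda\ge c_1^2\,\Phi_r(R)/32 .
\]
If $\Lambda>32/c_1$, then $R\ge1$ and $(c_1R)^{1/r}\ge c_1\Lambda/2$. The second inequality gives $1+2\lambda/r\ge c_1\Lambda/16>2$, and hence $\lambda\ge c_1r\Lambda/64$. In both cases $N\ge c\rho^4\Phi_r(R)$.

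\paragraph{The term $\rho^4\min\{R,\log(1+n/a)\}$.} Take $s=\min\{k-1,\lfloor a\rfloor\}$. Every query has $|\ip x\theta|\le\|\theta\|_1\le10\gamma\sqrt a$, so $J(\cA)\le CaN/\rho^4$. Claims~\ref{cl:fano} and~\ref{cl:info} give $N\ge c\rho^4K_s/a$. If $s=k-1$, then $K_s/a\ge R/2$. Otherwise $a/2\le s\le a$, and $K_s/a\ge\frac12\log(en/s)\ge\frac12\log(1+n/a)$.

\medskip
Thus $N=\Omega(Q_r)$. For the last statement of the theorem, take $s=k-1$ and read $x_t$ as $0$ if the algorithm stops before its $t$-th query. The bound on the $\SNR$ gives $\E\ip{x_t}\theta^2\le C\Gamma a\gamma^2$ for every $t$. So $cK\le J(\cA)\le C\Gamma aN/\rho^4$, that is, $N\ge cR\rho^4/\Gamma$. \qed

\section{Conclusion}

For two sparse vectors, queries in the cube and precision $\gamma\le\sigma$, Theorem~\ref{thm:main} determines the query complexity up to an absolute constant, jointly in the dimension, sparsity, noise, precision, gap and number of rounds.

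Several questions lie outside the theorem. The lower bound uses the bound on each entry of a query, and we do not claim it for queries restricted only in Euclidean norm. For $\gamma>\sigma$ one round of $O(K)$ queries suffices, but we prove no matching lower bound. We have not optimized the dependence on the failure probability. Finally, it would be interesting to know the exact dependence on the number of rounds for mixtures of three or more vectors.

\appendix

\section{Proof of Lemma \ref{lem:topk}}

(a) By scaling, take $\tau=1$. For each $i$,
\[
\E(|X_i|-t)_+^2=\int_0^\infty2w\Pr(|X_i|>t+w)\,dw\le4e^{-t^2/2}\int_0^\infty we^{-w^2/2}\,dw=4e^{-t^2/2}.
\]
Also $\|X\|_{[k]}^2\le2kt^2+2\sum_i(|X_i|-t)_+^2$. With $t^2=2\log(en/k)$, the right side has expectation at most $4K+8k/e\le7K$.

(b) Let $S$ and $S'$ index the $k$ largest entries of $\beta$ and of $z$, and let $\epsilon=\|z-\beta\|_{[k]}$. Then
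\[
\|\beta_{S\setminus S'}\|_2\le\|z_{S\setminus S'}\|_2+\epsilon\le\|z_{S'\setminus S}\|_2+\epsilon\le\|\beta_{S'\setminus S}\|_2+2\epsilon .
\]
Adding the coordinates outside $S\cup S'$ to both sides gives $\|\beta_{S'^c}\|_2\le\|\beta_{S^c}\|_2+2\epsilon$. Finally, $\|z_{(k)}-\beta\|_2\le\epsilon+\|\beta_{S'^c}\|_2$. \qed

\section{Proof of Lemma \ref{lem:means}}

Write $\nu_\pm=m\pm d$, where $d=|\ip x\delta|/2$. Since $\Pr(|\zeta|>4\sigma)\le1/16$, we have
\[
\Pr(y>\nu_++4\sigma)\le1/16,\qquad \Pr(y\ge\nu_+-4\sigma)\ge15/32,
\]
and symmetrically for $\nu_-$. By Hoeffding's inequality, for $T\ge T_0$ the two quartiles are within $4\sigma$ of $\nu_-$ and $\nu_+$ with probability at least $0.9995$. Condition on $y_{T+1},\dots,y_{2T}$ and assume this event. Then $|\tilde m-m|\le4\sigma$ and $|\tilde d-d|\le4\sigma$.

In both branches of Step 3 we have $\omega_0/5\le\omega\le\omega_0$. Put $\phi=\omega d-j\pi$. In the first branch $\phi=\omega_0d\le\pi/4+0.04$, and in the second $|\phi-\pi/4|\le0.04$. Therefore
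\[
c\min\{1,d/\sigma\}\le\phi\le1 .
\]
Next, $\E e^{\ii\omega y}=e^{\ii\omega m}\cos(\omega d)\,\E e^{\ii\omega\zeta}$ and $|\E e^{\ii\omega\zeta}|\ge1-\omega^2\sigma^2/2\ge1/2$. Apply Chebyshev's inequality to the two sums of Step 4. For $T_0$ large, with probability at least $0.9995$,
\[
\big|Z-e^{\ii\omega(m-\tilde m)}\cos\phi\big|\le C/\sqrt T .
\]
Here $\cos\phi\ge1/2$ and $|\omega(m-\tilde m)|\le0.04$, so $|\hat m-m|\le C\sigma/\sqrt T$.

Let $\hat\phi=\arccos\min\{1,|Z|\}\in[0,\pi/2]$. Then $|\hat\phi-\phi|\le\pi/2$, and also
\[
\frac C{\sqrt T}\ge|\cos\hat\phi-\cos\phi|=2\sin\frac{\hat\phi+\phi}2\,\sin\frac{|\hat\phi-\phi|}2\ge\frac2{\pi^2}\,\phi\,|\hat\phi-\phi| .
\]
Since $\hat d-d=(\hat\phi-\phi)/\omega$, the lemma follows. \qed

\section{Proof of Lemma \ref{lem:robust}}

Let $\xi_j=w_j-\ip{g_j}{\beta_{(k)}}$ and $\epsilon'=\epsilon+20\tail(\beta)$. Put $\chi_j=1$ if $|\xi_j|\le\epsilon'$, and $\chi_j=-1$ otherwise. By Chebyshev's inequality, $\Pr(\chi_j=-1)\le1/200+1/400\le1/100$. For every $z\in\R^n$,
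\begin{equation}\label{eq:res}
|\xi_j-\ip{g_j}z|-|\xi_j|\ge\chi_j|\ip{g_j}z|-2\epsilon' .
\end{equation}
By \eqref{eq:khin} and the Cauchy--Schwarz inequality, $\E\chi_j|\ip{g_j}z|\ge(1/\sqrt3-1/5)\|z\|_2\ge\|z\|_2/3$.

Let $U=\{z:\|z\|_2+\|z\|_1/\sqrt k\le1\}$. The entries of a vector $X$ outside its $k$ largest are at most $\|X\|_{[k]}/\sqrt k$ in magnitude, so $\sup_{z\in U}|\ip Xz|\le\|X\|_{[k]}$. Let $\varepsilon_j$ be independent uniform signs. Given the data, the products $\varepsilon_j\chi_j$ are again independent uniform signs. Symmetrization costs a factor $2$, and so does removing the $1$-Lipschitz function $|\cdot|$ by the contraction principle \cite[Theorem 4.12]{LT}. With Lemma~\ref{lem:topk}(a) we get
\[
\E\sup_{z\in U}\Big|\frac1m\sum_j\big(\chi_j|\ip{g_j}z|-\E\chi_j|\ip{g_j}z|\big)\Big|\le4\,\E\Big\|\frac1m\sum_j\varepsilon_jg_j\Big\|_{[k]}\le4\sqrt{7K/m}.
\]
For $m\ge CK$, the supremum is thus at most $1/40$ with probability at least $0.99$. Assume this event.

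Let $z=\hat z-\beta_{(k)}$. Since $\beta_{(k)}$ is $k$-sparse, $\|\hat z\|_1-\|\beta_{(k)}\|_1\ge\|z\|_1-2\sqrt k\|z\|_2$. Compare the values of \eqref{eq:lp} at $\hat z$ and at $\beta_{(k)}$. By \eqref{eq:res} and homogeneity,
\[
0\ge\frac{\|z\|_2}3-\frac1{40}\Big(\|z\|_2+\frac{\|z\|_1}{\sqrt k}\Big)-2\epsilon'+\frac{\|z\|_1}{10\sqrt k}-\frac{\|z\|_2}5\ge\frac{\|z\|_2}{10}-2\epsilon' .
\]
So $\|\hat z-\beta\|_2\le20\epsilon'+\tail(\beta)$. \qed

\section{Proofs of Lemmas \ref{lem:test} and \ref{lem:mid}}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Draw $g$, query it twice, and let $p=\Pr(|y-y'|>20\sigma)$. If $D<\sigma$, then $\E(y-y')^2\le D^2/2+2\sigma^2\le2.5\sigma^2$, so $p\le1/160$.

Suppose $D>40\sigma$. The two answers come from different vectors with probability $1/2$. By \eqref{eq:khin}, $|\ip g\delta|>20\sigma$ with probability at least $3/16$. Given these events, the symmetric variable $\zeta-\zeta'$ is zero or has the sign of the noiseless difference with probability at least $1/2$. So $p\ge3/64$.

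Repeat the experiment a sufficiently large constant number of times, and answer \textsc{large} if the observed frequency exceeds $1/40$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mid}]
Condition on $\bar\mu$, and write $y_j=\ip{g_j}{\beta^{i_j}}+\zeta_j$. Then $\hat\mu-\mu=X+X'$, where
\[
X=\frac1L\sum_j\ip{g_j}{\beta^{i_j}-\bar\mu}g_j-(\mu-\bar\mu),\qquad X'=\frac1L\sum_j\zeta_jg_j .
\]
Let $H=\|\bar\mu-\mu\|_2+D/2$. The vectors $\ip{g_j}{\beta^{i_j}-\bar\mu}g_j$ are i.i.d.\ with mean $\mu-\bar\mu$. Each of their coordinates has magnitude $|\ip{g_j}{\beta^{i_j}-\bar\mu}|$, and so is $H$-subgaussian by Hoeffding's inequality. Hence the coordinates of the centered average $X$ are $(CH/\sqrt L)$-subgaussian. Given the $\zeta_j$, the coordinates of $X'$ are $\tau$-subgaussian with $\tau^2=\sum_j\zeta_j^2/L^2$. By Lemma~\ref{lem:topk}(a),
\[
\E\|X+X'\|_{[k]}^2\le CK(H^2+\sigma^2)/L\le C(\|\bar\mu-\mu\|_2+\sigma)^2/\rho^2 .
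\]
Markov's inequality completes the proof.
\end{proof}

\section{Proofs of Lemmas \ref{lem:step} and \ref{lem:neg}}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Let $S_N$ be a sum of $N$ independent signs with mean $p$, and let $f(p)=\E\clip(S_N/(4\sqrt N))$. The function $f$ is odd, and
\[
f'(p)=\frac N2\,\E\Big[\clip\Big(\frac{S_{N-1}+1}{4\sqrt N}\Big)-\clip\Big(\frac{S_{N-1}-1}{4\sqrt N}\Big)\Big]\ge\frac{\sqrt N}4\Pr\big(|S_{N-1}|\le3\sqrt N\big).
\]
If $|p|\le1/\sqrt N$, then $\E S_{N-1}^2\le2N$ and the last probability is at least $7/9$. Thus $f(p)\ge\frac16\min\{1,\sqrt Np\}$ for all $p\in[0,1]$.

Now $\E z_i=f(\E h_i)$. By Lemma~\ref{lem:sign}, the products $\delta_i\E h_i$ all have the same sign, and $|\E h_i|\ge b\omega|\delta_i|\ge B|\delta_i|/(100\sigma^2)$. This proves the bound on the mean.

For the variance, fix all samples except $h^j$. Since $h^j_i$ takes only the values $\pm1$, we can write $z_i=p_i+c_ih^j_i$, where $p_i$ and $c_i$ depend only on the other samples and $|c_i|\le1/(4\sqrt N)$. As $\E hh^\top=I$, the conditional variance of $\ip z\delta$ is at most
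\[
\E_{h^j}\Big(\sum_i\delta_ic_ih^j_i\Big)^2=\sum_i\delta_i^2c_i^2\le\frac{D^2}{16N}.
\]
By the Efron--Stein inequality, $\var\ip z\delta$ is at most the sum over $j$ of the expected conditional variances, and so at most $D^2/16$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:neg}]
Let $Y=\ip{z+v}\delta$ and $A=Y/2$. First fix $A$ and average over $\omega$, using \eqref{eq:B}. If $\omega_0|A|\le\pi/4$, then $|\sin(\omega A)|\ge2\omega_0|A|/\pi$, so $B\ge c|A|$. Otherwise $\omega|A|$ is uniform on an interval of length more than $\pi/4$. The function $|\sin|^{-1/2}$ is periodic and locally integrable, so its average over any such interval is at most $C$. In both cases
\[
\E[B^{-1/2}\mid Y]\le C(\sigma^{-1/2}+|Y|^{-1/2}).
\]

By \eqref{eq:ball}, $Y$ has a density bounded by $1/D$. Hence $\E|Y|^{-1/2}\le CD^{-1/2}$ and $\E|Y|^{-3/4}\le CD^{-3/4}$. This settles the case $|M|\le D$. Let $|M|>D$. Since $Y$ has mean $M$ and variance at most $2D^2$, we have $\Pr(|Y|<|M|/2)\le8D^2/M^2$. By H\"older's inequality,
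\[
\E|Y|^{-1/2}\le\Big(\frac2{|M|}\Big)^{1/2}+\big(\E|Y|^{-3/4}\big)^{2/3}\Big(\frac{8D^2}{M^2}\Big)^{1/3}\le\frac{C}{|M|^{1/2}}\Big(1+\Big(\frac D{|M|}\Big)^{1/6}\Big)\le\frac{2C}{|M|^{1/2}}.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:diff}}

By \eqref{eq:cos}, the means of $F_0,F_1,F_2$ are
\[
2\kappa,\qquad 2\kappa\cos^2(\omega\ip u\delta),\qquad \kappa(1+\Pi).
\]
At these values the formula for $\Psi$ equals $b^2$. That formula is Lipschitz on $[-1,1]^3$, and each average has variance at most $1/N$. So for large $C_1$, with probability at least $0.99$ we have $|\Psi-b^2|\le C_1/\sqrt N$, and hence
\begin{equation}\label{eq:bhat}
b^2\le\hat b^2\le b^2+2C_1/\sqrt N .
\end{equation}
Condition on $F_0,F_1,F_2$, which are independent of $\bar h$, and assume \eqref{eq:bhat}. Replacing $\delta$ by $-\delta$ if necessary, assume that the sign in Lemma~\ref{lem:sign} is positive.

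Put $z_i=\bar h_i/(\omega\hat b)$ and $d_i=\tan(\omega\delta_i)/\omega$. Since $|\omega\delta_i|\le0.8$, we have $|d_i|\le2|\delta_i|$. The mean of $z_i$ is $m_i=(b/\hat b)d_i$, and $z_i-m_i$ is $\hat\tau$-subgaussian by Hoeffding's inequality. Let $\xi_i=(|z_i-m_i|-\vartheta)_+$. By Lemma~\ref{lem:topk}(a),
\[
\E\|\xi\|_2^2\le\frac{4n\hat\tau^2}{1+n\hat\tau^2/\gamma^2}\le4\gamma^2 .
\]
So $\|\xi\|_2\le20\gamma$ with probability at least $0.99$. Assume this as well.

If $|t-m_i|\le\vartheta$, then $\soft_\vartheta(t)$ lies between $0$ and $m_i$ and within $2\vartheta$ of $m_i$. As $\soft_\vartheta$ is $1$-Lipschitz, it follows that
\[
|\soft_\vartheta(z_i)-m_i|\le\min\{|m_i|,2\vartheta\}+\xi_i .
\]
The map $t\mapsto\omega^{-1}\arctan(\omega t)$ is $1$-Lipschitz and sends $d_i$ to $\delta_i$. Therefore $|\hat\delta_i-\delta_i|\le2(1-b/\hat b)|\delta_i|+2\min\{|\delta_i|,\vartheta\}+\xi_i$, and so
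\begin{equation}\label{eq:err}
\|\hat\delta-\delta\|_{[k]}\le2(1-b/\hat b)D+2G(\vartheta)+20\gamma .
\end{equation}
If $D\le\gamma$, the right side is at most $24\gamma$.

Now assume \eqref{eq:need}, and let $\tau=1/(\omega b\sqrt N)$. Then
\[
\hat\tau^2\le\tau^2\le\frac{10^4\sigma^4}{B^2N}\le\frac{\gamma^2}{2K_s}.
\]
Since $K_s\ge s$ and $1+n/s\le en/s$,
\[
\vartheta^2\le\frac{\gamma^2}{K_s}\log\Big(1+\frac n{2K_s}\Big)\le\frac{\gamma^2}s=t_*^2 .
\]
Hence $G(\vartheta)\le\gamma$. Finally, by \eqref{eq:bhat} and $B\ge c_0D$,
\[
\Big(1-\frac b{\hat b}\Big)D\le\frac{\hat b^2-b^2}{b^2}\,D\le\frac{2C_1D}{b^2\sqrt N}=2C_1\,\omega\sigma\,\frac DB\,\tau\le C\gamma .
\]
Substituting both bounds in \eqref{eq:err} proves the lemma. \qed

\section{Proofs of Lemmas \ref{lem:boost} and \ref{lem:kl}}

\begin{proof}[Proof of Lemma \ref{lem:boost}]
Among all listed vectors, choose $p$ to minimize the radius of the smallest ball centered at $p$ that meets at least two thirds of the pairs. From each pair delete a member nearest to $p$. Among the remaining vectors, choose $p'$ to minimize the radius of the smallest ball centered at $p'$ that contains more than half of them. Return $p,p'$.

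If more than half of the remaining vectors lie within $t$ of a point $w$, then $\|p'-w\|_2\le3t$. Indeed, the optimal radius is at most $2t$, and two majorities intersect.

Assume $\epsilon_1\le\epsilon_2$ without loss of generality, and call the pairs in the hypothesis good. The radius attained by $p$ is at most $2\epsilon_1$. Since $2/3-0.15>1/2$, more than half of all pairs are good and have their deleted member within $2\epsilon_1$ of $p$.

\emph{Case 1: $\|p-\beta^1\|_2>3\epsilon_1$.} In each of these pairs the deleted member cannot be the estimate of $\beta^1$, so it is the estimate of $\beta^2$. Thus $\|p-\beta^2\|_2\le3\epsilon_2$. The estimates of $\beta^1$ in these pairs remain, so $\|p'-\beta^1\|_2\le3\epsilon_1$.

\emph{Case 2: $\|p-\beta^1\|_2\le3\epsilon_1$.} In any good pair, either the estimate of $\beta^2$ remains, or both members lie within $4\epsilon_1$ of $p$. Either way, the remaining member is within $8\epsilon_1+\epsilon_2\le9\epsilon_2$ of $\beta^2$. So $\|p'-\beta^2\|_2\le27\epsilon_2$.
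\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kl}]
The density of $P_t$ with respect to $\mathcal N(0,1)$ is $e^{-t^2/2}\cosh(ty)$. Let $f(t)=\KL(P_\xi\|P_t)$. Then $f(\xi)=f'(\xi)=0$ and, with $y\sim P_\xi$,
\[
f''(t)=1-\E y^2+\E\big[y^2\tanh^2(ty)\big]\le\min\{1,\ t^2\,\E y^4\}.
\]
Here we used $\E y^2\ge1$ and $\tanh^2w\le\min\{1,w^2\}$. If $|\xi|\le1$, then $\E y^4=3+6\xi^2+\xi^4\le10$. If $|\xi|>1$, then $1\le10\xi^2$. In both cases $f''(t)\le\min\{1,10\max\{\xi^2,\xi'^2\}\}$ for all $t$ between $\xi$ and $\xi'$. Taylor's theorem gives the result.
\end{proof}

\end{document}
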